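# Limit analysis of diffusion maps and Parametric Probabilistic Manifold Decomposition for solutions with moving fronts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reduced order models based on manifold learning are intended for problems in which parameters move sharp structures. Their convergence theory, including that of parametric probabilistic manifold decomposition (PPMD), assumes a smooth solution manifold. A moving discontinuity violates this assumption. This paper determines what graph distances, diffusion coordinates, and the complete PPMD model converge to when $m$ of the $p$ parameters move a front and the others act smoothly.

The smooth parameters are lost. For $n$ snapshots and $k$ neighbors, the rescaled graph distance converges locally to a Finsler distance between front positions. At the bandwidth of the neighbor graph, the smooth parameters first enter the span of the leading eigenvectors at an index of exact order $(n/k)^{m/(p+m)}$. Under a nondegeneracy condition, no single diffusion map eigenvector is asymptotically correlated with them. With a regularized lifting, the nonlinear stage of PPMD converges to the conditional mean of the residual given the front, as first $n$ and then the latent dimension increase. The model is therefore consistent exactly when $m=p$. The geometric hypotheses are verified for transport and reaction in an incompressible flow.

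## 1. Introduction

Parametrized transport problems produce shocks, interfaces, and concentration fronts. Some parameters, such as a wave speed or a release position, move these fronts. Others, such as an amplitude or a reaction rate, change the solution and leave the fronts in place. A reduced order model must reproduce the effect of both kinds.

Linear methods such as proper orthogonal decomposition (POD) converge slowly for these problems. For a single advected step, the best error of an $r$-dimensional space is of order $r^{-1/2}$ [3]. This Kolmogorov barrier is a principal reason for using nonlinear reduction [4].

Graph distances [5] and diffusion maps [6] supply nonlinear coordinates directly from snapshots, and their convergence on smooth manifolds is well understood [7, 8]. Guo and Xiao combine both in PPMD [2], which subtracts a POD approximation, computes spectral coordinates of the residuals, and lifts these coordinates back by kernel regression. In [1] they prove consistency under the assumptions that the residuals lie near a Riemannian manifold, that the spectral coordinates converge, and that a Lipschitz lifting represents the residual.

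With a moving jump there is no such manifold. Displacing the jump by $h$ changes the solution by about $|h|^{1/2}$ in $L^2$, so every path that moves it has infinite length. This was observed for images by Donoho and Grimes [9], who obtained a Riemannian metric by first smoothing the images; see also [10]. Graph Laplacians have since been analyzed for general norms, metrics, and Finsler kernels [11, 12, 13]. Those results concern distances that are locally comparable to the distance of a smooth manifold.

This paper analyzes the algorithms on the unsmoothed solution set. Write $\mu=(a,b)$, where $a\in\mathbb R^m$ moves the front and $b\in\mathbb R^{p-m}$ does not. A ball of radius $\delta$ in the solution set has width $\delta^2$ in $a$ and width $\delta$ in $b$. Its shape degenerates as the sample grows, with four consequences.

1. The graph distance diverges. After rescaling it forgets $b$ and converges to an explicit Finsler distance in $a$ (Theorem 3.3).
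2. The leading eigenvectors are asymptotically functions of $a$. The number needed to represent $b$ grows like a power of $n/k$, with matching upper and lower bounds (Theorem 3.5).
3. Unless an eigenvalue of the limiting diffusion in $b$ stays constant as $a$ varies, every weak limit of diffusion map eigenvectors, of any index, is a function of $a$ (Theorem 3.7).
4. If $\mathcal S$ is the solution map and $\Pi$ the POD projector, the limit of regularized PPMD is
$$
\mathcal S_\infty=\Pi\mathcal S+\mathbb E\big[(I-\Pi)\mathcal S\mid a\big].
$$
No admissible bandwidth removes the error $\|\mathcal S-\mathcal S_\infty\|$ (Theorems 3.8 and 3.9).

No spectral approximation estimate, source condition, or regression bound is assumed.

The closest known effect is the failure of leading eigenvectors on a smooth manifold of large aspect ratio [14, 15]. There the aspect ratio is fixed, and the accepted remedy is to select eigenvectors further down the spectrum [16, 17], as is also done in flow modeling [18]. Here the sampling creates the aspect ratio, which diverges, and the eigenvector one would like to select need not exist.

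Several earlier ideas enter the proofs. That concave edge costs favor the longest edges of a neighbor graph was shown for Euclidean data by Alamgir and von Luxburg [19]. Comparing graph and continuum energies through cells follows [7, 8], and the limit of difference quotients follows [20]. Theorem 3.7 is a sampled counterpart of the adiabatic limit for foliations [21].

Section 2 recalls the method. Section 3 treats the graph distance, the spectral coordinates, the lifting, and the complete model, in that order. Section 4 verifies the hypotheses for a class of transport problems, and Section 5 gives conclusions and limitations.

## 2. Parametric probabilistic manifold decomposition

We use the direct regression variant of [1], with the identity as normalization.

### 2.1. Trajectories and low-rank representation

Let $\mathcal X$ be a separable Hilbert space of trajectories, such as $L^2(0,T;L^2(\Omega))$. Let $\mathcal S:\mathcal D=[0,1]^p\to\mathcal X$ be the solution map. The parameters $\mu_1,\dots,\mu_n$ are independent, with a positive Lipschitz density $\rho$. The computed trajectories $u_i\in\mathcal X$ satisfy
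$$
\|u_i-\mathcal S(\mu_i)\|\le E_{\rm d},\qquad E_{\rm d}\to0\quad(n\to\infty).
$$
The deterministic bound $E_{\rm d}$ may include both discretization error and a small viscosity.

Fix $r\ge0$. Let $\Pi_n$ and $\Pi$ project orthogonally onto the $r$ leading eigenvectors of $n^{-1}\sum_iu_i\otimes u_i$ and $\int\mathcal S\otimes\mathcal S\,\rho\,d\mu$, respectively. If $r\ge1$, the $r$th eigenvalue of the latter operator is required to exceed the next one. The residuals are
$$
\mathbf r_i:=(I-\Pi_n)u_i,\qquad R:=(I-\Pi)\mathcal S .
$$
For a vector $f=(f_i)$ with entries in a Hilbert space, put $\|f\|_n^2:=n^{-1}\sum_i\|f_i\|^2$, with inner product $\langle\cdot,\cdot\rangle_n$ and distance $\operatorname{dist}_n$. In these expressions a function on $\mathcal D$ stands for its vector of sample values.

### 2.2. Residual graph and spectral coordinates

Let $e_{ij}:=\|\mathbf r_i-\mathbf r_j\|$ and $k\le n-1$. Join $i$ and $j$ by an edge of length $e_{ij}$ if either is among the $k$ nearest neighbors of the other. With $d_G$ the shortest-path distance and $\varepsilon>0$ a bandwidth, set
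$$
A_{ij}:=e^{-d_G(i,j)^2/\varepsilon^2},\qquad d_i:=\sum_jA_{ij},\qquad P_{ij}:=\frac{A_{ij}}{d_i},\qquad \pi_i:=\frac{d_i}{\sum_jd_j}.
$$
Let $\psi_0=1,\psi_1,\dots$ be $\pi$-orthonormal eigenvectors of $P$, with eigenvalues $1=\vartheta_0\ge\vartheta_1\ge\cdots$. For integers $1\le q\le n-1$ and $t_{\rm res}\ge1$, define
$$
\phi_i:=\big(\vartheta_\ell^{t_{\rm res}}\psi_\ell(i)\big)_{\ell=1}^q,\qquad \mathcal V_q:=\operatorname{span}\{\psi_0,\dots,\psi_q\}.
$$
Coefficients in this span may be Hilbert-valued. The choice $r=0$, $k=n-1$ gives ordinary diffusion maps of the snapshots.

### 2.3. Parameter maps, lifting, and reconstruction

Given inputs $x_i$, labels $y_i$, and a Hilbert space $\mathcal H$ of maps, kernel ridge regression minimizes
$$
\|y-f(x)\|_n^2+\lambda\|f\|_{\mathcal H}^2. \tag{2.1}
$$
Let $\widehat z$ and $\widehat\phi$ be the estimators with inputs $\mu_i$ and labels $\Pi_nu_i$ and $\phi_i$. They use $\lambda=\lambda_\mu$ and the vector-valued Sobolev space $H^s(\mathcal D)$, with a fixed integer $s>p/2+1$. The lifting $\widehat{\mathcal K}$ has inputs $\phi_i$ and labels $\mathbf r_i$. It uses $\lambda=\lambda_{\mathcal K}$ and the kernel $e^{-\|\phi-\phi'\|_2^2}I$. The reduced model is
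$$
\widehat{\mathcal S}(\mu):=\widehat z(\mu)+\widehat{\mathcal K}\big(\widehat\phi(\mu)\big).
$$
These particular kernels are used only in Theorem 3.9.

## 3. Limit analysis of PPMD

### 3.1. Front geometry and sampling

Fix $1\le m\le p$ and write $\mu=(a,b)\in\mathcal A\times\mathcal B=[0,1]^m\times[0,1]^{p-m}$. With $|\cdot|$ the maximum norm, define the metric
$$
\omega(\mu,\mu'):=\max\{|a-a'|^{1/2},\,|b-b'|\}.
$$
Its balls of radius $x\le1$ are boxes of volume comparable to $x^Q$, where $Q:=p+m$.

**Assumption 1 (Front geometry).** There are $c_1,C_1>0$ such that, for all $\mu,\mu'$,
$$
c_1\omega(\mu,\mu')\le\|R(\mu)-R(\mu')\|,\qquad \|\mathcal S(\mu)-\mathcal S(\mu')\|\le C_1\omega(\mu,\mu').
$$

The scales of the algorithm are
$$
\delta:=(k/n)^{1/Q},\quad \zeta:=\min\{\varepsilon,\delta\},\quad h_a:=\min\{1,\varepsilon\zeta\},\quad h_b:=\min\{1,\varepsilon\},\quad \eta:=h_a/h_b .
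$$
Thus $\eta=\zeta$ if $\varepsilon\le1$, and $\eta=\min\{1,\varepsilon\delta\}$ otherwise.

**Assumption 2 (Resolution).** For a sufficiently large constant $C_0=C_0(\mathcal S,\rho,r)$,
$$
\zeta\ge C_0\max\{(\log n/n)^{1/Q},\,E_{\rm d}\}.
$$

Both assumptions hold throughout. Unless stated otherwise, $c$, $C$, and the constants implied by $\asymp$ depend only on $\mathcal S$, $\rho$, and $r$. Define
$$
\bar R(a):=\mathbb E[R\mid a],\qquad \xi:=R-\bar R,\qquad \mathcal S_\infty:=\Pi\mathcal S+\bar R,\qquad \sigma:=\|\xi\|_{L^2_\rho}=\|\mathcal S-\mathcal S_\infty\|_{L^2_\rho}.
$$
Since $\rho$ is positive and Lipschitz, $\bar R$ is $\frac12$-Hölder. Since $R$ is continuous and injective, $\sigma>0$ if and only if $m<p$.

Let $\mathcal V_{\rm f}$ be the space of sample vectors that are constant on each slab $I\times\mathcal B$, where $I$ runs over the dyadic cubes in $\mathcal A$ with side in $(\frac12n^{-1/Q},n^{-1/Q}]$. These vectors are the discrete functions of the front position. There are at most $C\sqrt n$ slabs.

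**Lemma 3.1 (Sampling).** *On events $\mathcal G_n$ with $\mathbb P(\mathcal G_n)\to1$, the following hold.*

*(a) $\|\Pi_n-\Pi\|\le C(n^{-1/4}+E_{\rm d})$.*

*(b) The number $n(U)$ of samples in any axis-parallel box $U\subset\mathcal D$ satisfies*
$$
|n(U)-n\rho(U)|\le C\big(\sqrt{n\rho(U)\log n}+\log n\big).
$$

*(c) Some coupling of $\rho$ and the empirical measure has root mean square displacement at most $Cn^{-1/(p+5)}$.*

*(d) The $\|\cdot\|_n$-orthogonal projection of $\xi$ onto $\mathcal V_{\rm f}$ has norm at most $n^{-1/8}$.*

*Proof.* The two covariance operators differ by $O(E_{\rm d})$ plus a centered average whose Hilbert–Schmidt norm has second moment $O(1/n)$. The spectral gap and the Davis–Kahan theorem give (a).

For (b), apply Bernstein's inequality to the at most $(n+1)^{2p}$ boxes with vertices in $n^{-1}\mathbb Z^p$. Every box lies between two of these whose volumes differ by $O(1/n)$.

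For (c), divide $\mathcal D$ into cubes of side $x\asymp n^{-1/(p+5)}$ and match as much mass as possible within each cube. By (b), the unmatched mass is at most $C(x^{-p}\log n/n)^{1/2}\le Cx^2$.

Given $a_1,\dots,a_n$, the vectors $\xi(\mu_i)$ are independent, bounded, and centered. Each slab therefore contributes at most $C/n$ to the expected squared norm in (d). Markov's inequality completes the proof. ∎

The rest of the analysis is deterministic on $\mathcal G_n$, for large $n$. In particular, $k$ and $\varepsilon$ may be chosen from the data, and every limit below holds in probability.

### 3.2. The graph distance

For a pair $i,j$ write $\Delta a=a_j-a_i$, $\Delta b=b_j-b_i$, and $\omega_{ij}=\omega(\mu_i,\mu_j)$. Lemma 3.1(a) gives
$$
\big|e_{ij}-\|R(\mu_i)-R(\mu_j)\|\big|\le o(1)\,\omega_{ij}+2E_{\rm d}, \tag{3.1}
$$
and hence
$$
c\,\omega_{ij}-2E_{\rm d}\le e_{ij}\le C\omega_{ij}+2E_{\rm d}. \tag{3.2}
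$$
Set $N_{ij}:=\max\{|\Delta a|/h_a,|\Delta b|/h_b\}$ and $\nu:=h_a^mh_b^{p-m}\ge\zeta^Q$.

**Lemma 3.2 (Graph estimates).** *Every edge has length at most $C\delta$. Every pair with $\omega_{ij}\le c\delta$ is an edge, and then $d_G(i,j)=e_{ij}$. For all pairs,*
$$
d_G(i,j)\le C\big(\omega_{ij}+|\Delta a|/\delta\big)+2E_{\rm d}, \tag{3.3}
$$
$$
e^{-C(1+N_{ij}^2)}\le A_{ij}\le Ce^{-cN_{ij}}. \tag{3.4}
$$
*Consequently,*
$$
d_i\asymp n\nu,\qquad \pi_i\asymp1/n,\qquad \sum_jP_{ij}N_{ij}^2\le C. \tag{3.5}
$$

*Proof.* Let $\delta_i$ be the distance from $\mathbf r_i$ to its $k$th nearest neighbor. By Lemma 3.1(b) and Assumption 2, the $\omega$-ball of radius $x\delta$ about $\mu_i$ contains at most $k$ samples for a small constant $x$, and more than $k$ for a large one. By (3.2), $\delta_i\asymp\delta$. This and the triangle inequality prove the first two statements.

For a general pair, divide the segment from $\mu_i$ to $\mu_j$ into at most $C(1+|\Delta a|/\delta^2+|\Delta b|/\delta)$ pieces of $\omega$-diameter at most $c\delta/3$. Replace each division point by a sample within $\omega$-distance $c\delta/3$. The result is a path in the graph, so $d_G\le C(\delta+|\Delta a|/\delta+|\Delta b|)$. This proves (3.3) when $\omega_{ij}>c\delta$, and (3.2) proves it otherwise.

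Conversely, $e_{ij}\le d_G$ gives
$$
\omega_{ij}\le C(d_G+E_{\rm d}).
$$
Cut a shortest path into blocks, ending each block as soon as its length reaches $\delta$. There are at most $d_G/\delta+1$ blocks. Each has length at most $C\delta$, and so changes $a$ by at most $C\delta^2$. Thus
$$
|\Delta a|\le C\delta(d_G+\delta).
$$
The first of these two bounds controls $\Delta b$. For $\Delta a$, use the first if $\varepsilon\le\delta$ and the second otherwise. We obtain $N_{ij}\le C(1+d_G^2/\varepsilon^2)$. Also, (3.3) gives $d_G\le C\varepsilon(1+N_{ij})$. These inequalities prove (3.4).

Finally, for $x\ge1$ the number of $j$ with $N_{ij}\le x$ lies between $cn\nu$ and $Cx^pn\nu$. Summing (3.4) gives (3.5). ∎

The exact limit requires a first-order form of Assumption 1. It is used only in Theorems 3.3 and 3.7.

**Assumption 3 (Local expansion).** There are norms $F_\mu$ on $\mathbb R^m$ and positive definite forms $G_\mu(w)=w^\top G_\mu w$ on $\mathbb R^{p-m}$, continuous in $\mu$, such that, uniformly as $\omega=\omega(\mu,\mu')\to0$,
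$$
\|R(\mu')-R(\mu)\|^2=F_\mu(a'-a)+G_\mu(b'-b)+o(\omega^2).
$$

If $x\to0$, $E_{\rm d}=o(x)$, and $\omega_{ij}=O(x)$, then (3.1) gives
$$
e_{ij}^2=F_{\mu_i}(\Delta a)+G_{\mu_i}(\Delta b)+o(x^2). \tag{3.6}
$$
Let $T_b$ be the tangent cone of $\mathcal B$ at $b$, and define
$$
\beta(\mu):=\Big[\rho(\mu)\operatorname{vol}\{(h,w)\in\mathbb R^m\times T_b:F_\mu(h)+G_\mu(w)\le1\}\Big]^{1/Q},\qquad
\bar F_a(h):=\inf_{b\in\mathcal B}\beta(a,b)F_{a,b}(h).
$$
Only finitely many cones occur. The functions under the infimum are therefore equicontinuous on $\mathcal A\times\{|h|=1\}$, so $\bar F$ is continuous and $\bar F_a(h)\asymp|h|$. Let $d_F(a,a')$ be the infimum of $\int\bar F_\alpha(\dot\alpha)$ over polygonal paths $\alpha$ from $a$ to $a'$ in $\mathcal A$.

**Theorem 3.3 (Finsler limit).** *Suppose that Assumption 3 holds, $k/\log n\to\infty$, $k/n\to0$, and $E_{\rm d}=o(\delta)$. Then, uniformly in $i,j$,*
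$$
\min\{d_F(a_i,a_j),\,d_F(a_i,\partial\mathcal A)\}-o(1)\le\delta\,d_G(i,j)\le d_F(a_i,a_j)+o(1).
$$

The minimum allows for shortcuts along $\partial\mathcal A$, where neighbors are farther apart.

*Proof.* *Neighbor radii.* Suppose that $\mu_i\to\mu=(a,b)$ along a subsequence. Center $\mathcal D$ at $\mu_i$, divide the $a$ variables by $\delta^2$ and the $b$ variables by $\delta$, and call the resulting box $\mathcal D_n$. Approximate convex sets by finite unions of boxes and use (3.6) and Lemma 3.1(b). For each fixed $x>0$,
$$
k^{-1}\#\{j:e_{ij}\le x\delta\}=\rho(\mu)\operatorname{vol}\big(\mathcal D_n\cap\{F_\mu+G_\mu\le x^2\}\big)+o(1).
$$
With $\mathbb R^m\times T_b$ in place of $\mathcal D_n$, the main term equals $(x\beta(\mu))^Q$. If $a\notin\partial\mathcal A$, then $\mathcal D_n$ eventually contains each bounded subset of this cone. If $|b_i-b|=o(\delta)$, then $\mathcal D_n$ lies in an $o(1)$ translate of it. Therefore
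$$
\limsup\frac{\delta_i}{\delta}\le\frac1{\beta(\mu)}\ \text{ if }a\notin\partial\mathcal A,\qquad
\liminf\frac{\delta_i}{\delta}\ge\frac1{\beta(\mu)}\ \text{ if }|b_i-b|=o(\delta). \tag{3.7}
$$

*Upper bound.* By compactness we may assume that $a_i\to a$ and $a_j\to a'$. Fix $\tau\in(0,1)$. Choose a polygon $\alpha$ from $a$ to $a'$, and a constant value of $b$ on each of its segments, such that
$$
\int\beta(\alpha,b)F_{\alpha,b}(\dot\alpha)\le d_F(a,a')+\tau .
$$
Equicontinuity permits this after subdivision. On each segment, mark successive points whose increments $h$ satisfy $F(h)=(1-\tau)^2\delta^2/\beta^2$, with $F$ and $\beta$ evaluated at the earlier mark. Replace each mark $(\alpha,b)$ by a sample at $\omega$-distance $o(\delta)$.

By (3.6), successive samples have distance $e=(1-\tau+o(1))\delta/\beta$. By (3.7), they are joined by an edge. Moreover,
$$
\delta e=(1+o(1))\,\beta F(h)/(1-\tau).
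$$
A bounded number of links remain, at the endpoints and between segments. They have $|\Delta a|=o(1)$ and contribute $o(1)$ to $\delta d_G$ by (3.3). Sum over the edges and let $\tau\to0$.

*Lower bound.* Follow a shortest path from $i$ until it reaches $j$ or its $a$ coordinate comes within $\tau$ of $\partial\mathcal A$. Cut this part into blocks, ending each as soon as its length reaches $\tau\delta$. A final incomplete block changes $a$ by $O(\delta^2)$.

Consider any sequence of complete blocks, with lengths $\Lambda$ and increments $\Delta a$, whose initial points converge to some $\mu=(a,b)$. Then $a\notin\partial\mathcal A$. Applying (3.7) to both ends of the last edge gives $\Lambda\le\delta(\tau+1/\beta(\mu)+o(1))$. Since $\Lambda\ge\tau\delta$, (3.6) gives $F_\mu(\Delta a)\le(1+o(1))\Lambda^2$. Hence
$$
\bar F_a(\Delta a)\le\beta(\mu)F_\mu(\Delta a)\le(1+C\tau+o(1))\,\delta\Lambda .
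$$
By compactness and continuity, the same bound holds uniformly over blocks for the $\bar F$-length of the segment joining their endpoints. Summation yields
$$
\min\{d_F(a_i,a_j),d_F(a_i,\partial\mathcal A)\}\le(1+C\tau+o(1))\,\delta d_G(i,j)+C\tau+o(1).
$$
As $\delta d_G\le C$ by (3.3), letting $\tau\to0$ completes the proof. ∎

### 3.3. The leading spectral coordinates

The Dirichlet form of $P$ is
$$
\mathcal E(f):=\frac12\sum_{i,j}\pi_iP_{ij}\|f_i-f_j\|^2=\sum_\ell(1-\vartheta_\ell)\|\langle f,\psi_\ell\rangle_\pi\|^2 .
$$
Let $\mathcal E_U$ be the part of the first sum with $\mu_i,\mu_j\in U$, and let $f_U$ be the average of $f$ over the samples in $U$. A *cell* is the product of a dyadic cube in $\mathcal A$ with side in $(h_a/2,h_a]$ and a dyadic cube in $\mathcal B$ with side in $(h_b/2,h_b]$.

**Lemma 3.4 (Energy estimates).** *If a box $U$ is a union of cells, with at most $M$ cells in each direction, then*
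$$
\frac1n\sum_{\mu_i\in U}\|f_i-f_U\|^2\le CM^2\mathcal E_U(f). \tag{3.8}
$$
*Moreover, for $1\le\ell\le n-1$,*
$$
1-\vartheta_\ell\le Ch_a^2\,\ell^{2/m}. \tag{3.9}
$$

*Proof.* Each cell contains $\asymp n\nu$ samples. If two samples lie in equal or adjacent cells, then $N_{ij}\le2$, so $\pi_iP_{ij}\ge c/(n^2\nu)$. Jensen's inequality gives
$$
\frac1n\sum_{Z\subset U}\sum_{\mu_i\in Z}\|f_i-f_Z\|^2+\nu\sum_{Z\sim Z'}\|f_Z-f_{Z'}\|^2\le C\mathcal E_U(f),
$$
where $Z$ runs over the cells of $U$ and $Z\sim Z'$ means a common face. These cells form a product of path graphs, whose Laplacian has spectral gap at least $4/M^2$. Applying this gap to the averages $f_Z$ proves (3.8).

For (3.9), put $J=\lceil(\ell+1)^{1/m}\rceil$. If $Jh_a>1$, use $1-\vartheta_\ell\le2$. Otherwise divide $\mathcal A$ into $J^m$ equal cubes $I$ and consider the functions
$$
f(a)=\sum_Ic_I\,J\operatorname{dist}(a,\mathbb R^m\setminus I).
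$$
If $I(i)$ contains $a_i$, then $|f_i-f_j|\le J|\Delta a|\,(|c_{I(i)}|+|c_{I(j)}|)$. A fixed fraction of the samples in each $I\times\mathcal B$ satisfy $|f_i|\ge|c_I|/4$. Thus (3.5) gives
$$
\mathcal E(f)\le CJ^2h_a^2\,\frac1n\sum_ic_{I(i)}^2\le CJ^2h_a^2\|f\|_n^2 .
$$
These vectors form a space of dimension at least $\ell+1$, so the min–max principle applies. ∎

For a dyadic cube $I\subset\mathcal A$ of side $x$, let $I^*$ be the union of $I$ and the cubes of the same side that touch it. Define
$$
\operatorname{osc}_x(f)^2:=\frac1n\sum_I\sum_{a_i\in I^*}\|f_i-f_{I^*\times\mathcal B}\|^2 .
$$
The sets $I^*$ overlap at most $3^m$ times, and averages minimize squared deviations. Hence $\operatorname{osc}_x\le C\operatorname{osc}_{x'}$ for $x\le x'$, and $\operatorname{dist}_n(f,\mathcal V_{\rm f})\le\operatorname{osc}_x(f)$ for $x\ge\zeta$.

If $x\ge\eta$, then $I^*\times\mathcal B$ has at most $6x/h_a$ cells in each direction, so $\operatorname{osc}_x(f)^2\le C(x/h_a)^2\mathcal E(f)$. With (3.9) and the preceding monotonicity, we obtain for every dyadic $x\le1$
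$$
\operatorname{osc}_x(f)\le Cq^{1/m}(x+\eta)\|f\|_n,\qquad f\in\mathcal V_q. \tag{3.10}
$$

**Theorem 3.5 (Threshold for the latent dimension).** *Let $q_*:=\eta^{-m}$.*

*(i) Every $f\in\mathcal V_q$ satisfies $\operatorname{dist}_n(f,\mathcal V_{\rm f})\le C(q/q_*)^{1/m}\|f\|_n$.*

*(ii) A Lipschitz function $g$ of $a$ alone satisfies $\operatorname{dist}_n(g,\mathcal V_q)\le C\operatorname{Lip}(g)\,(q^{-1/m}+\eta)$.*

*(iii) A Lipschitz function $g$ on $\mathcal D$ satisfies $\operatorname{dist}_n(g,\mathcal V_q)\le C\operatorname{Lip}(g)\,\big((q_*/q)^{1/p}+h_b\big)$.*

*In particular, if $m<p$ and $g$ is a coordinate of $b$, then $\operatorname{dist}_n(g,\mathcal V_q)\ge c$ for $q\le cq_*$. This distance tends to zero if $\varepsilon\to0$ and $q/q_*\to\infty$. For $\varepsilon\asymp\delta$,*
$$
q_*\asymp(n/k)^{m/(p+m)} .
$$

*Proof.* Part (i) is (3.10) with $x\in[\eta,2\eta)$.

The next two parts are trivial for $q=n-1$, so let $q<n-1$. Suppose that $\mathcal D$ is divided into at most $q$ boxes, each with at most $M$ cells per direction. Some nonzero vector in $\mathcal V_{q+1}$ has zero average on every box. By (3.8), $1-\vartheta_{q+1}\ge c/M^2$, and therefore
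$$
\operatorname{dist}_n(g,\mathcal V_q)^2\le CM^2\mathcal E(g).
$$
For (ii), use slabs whose side $x$ is the least dyadic number not below $\max\{q^{-1/m},\eta\}$. Then $M\le2x/h_a$, while $\mathcal E(g)\le Ch_a^2\operatorname{Lip}(g)^2$ by (3.5).

For (iii), put $y=\max\{(q_*/q)^{1/p},h_b\}$. If $y\ge1$, approximate by a constant. Otherwise use dyadic boxes with sides in $[y\eta,2y\eta)$ in $a$ and $[y,2y)$ in $b$. Their number is at most $y^{-p}q_*\le q$. Here $M\le4y/h_b$ and $\mathcal E(g)\le Ch_b^2\operatorname{Lip}(g)^2$.

Finally, let $g$ be a coordinate of $b$. In each slab defining $\mathcal V_{\rm f}$, fixed fractions of the samples have $g\le1/3$ and $g\ge2/3$. Hence $\operatorname{dist}_n(g,\mathcal V_{\rm f})\ge c$. Applying (i) to the projection of $g$ onto $\mathcal V_q$ gives the lower bound. ∎

This proof uses only the upper bound in (3.4) and the lower bound for $N_{ij}\le2$. It therefore also covers the density normalizations of [6] and, with $\varepsilon=c\delta$, Laplacian eigenmaps on the unweighted neighbor graph.

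Theorem 3.5(i) gives no information when $\varepsilon$ is comparable to the graph diameter, as under the median-distance rule. The next estimate holds for every bandwidth allowed by Assumption 2. Put $\gamma:=1/(2m+2)$.

**Proposition 3.6 (Uniformity in the bandwidth).** *For every dyadic $x\in[\zeta,1]$,*
$$
\operatorname{osc}_x(\phi)\le Cq^{1/2+1/m}x^\gamma .
$$

*Proof.* If $\eta\le x^\gamma$, apply (3.10) to each coordinate. Otherwise $\eta>\zeta$. This forces $\varepsilon>1$, $\zeta=\delta$, $\nu=\eta^m$, and $\varepsilon\delta\ge\eta$.

Let $a_i,a_{i'}\in I^*$. By (3.3), $d_G(i,i')\le Cx/\delta$, so $|A_{ij}-A_{i'j}|\le Cx/\eta$ for all $j$. By (3.5),
$$
|P_{ij}-P_{i'j}|\le\frac{Cx}{n\eta\nu^2}.
$$
Since $t_{\rm res}\ge1$ and $|\vartheta_\ell|\le1$, Parseval's identity gives
$$
\|\phi_i-\phi_{i'}\|_2^2\le\sum_j\frac{(P_{ij}-P_{i'j})^2}{\pi_j}\le C\Big(\frac{x}{\eta^{2m+1}}\Big)^2\le Cx^{2\gamma}. \qquad ∎
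$$

### 3.4. The remaining eigenvectors

We next ask whether a later eigenvector can serve as a coordinate for $b$. We consider $\varepsilon=o(\delta)$, which includes ordinary diffusion maps with vanishing bandwidth. Let $m<p$, suppose that Assumption 3 holds, and write $z=(h,w)$. Set
$$
W(\mu,z):=\rho(\mu)^2e^{-F_\mu(h)-G_\mu(w)},\qquad \varpi(\mu):=\int_{\mathbb R^p}W(\mu,z)\,dz .
$$
For each $a$, let $L_a$ be the operator in $L^2(\mathcal B,\varpi(a,b)\,db)$ associated with the form
$$
\frac14\int_{\mathcal B}\nabla f^\top G_{a,b}^{-1}\nabla f\;\varpi(a,b)\,db,\qquad f\in H^1(\mathcal B).
$$
Its spectrum is discrete, and its kernel consists of the constants.

**Theorem 3.7 (Absence of a coordinate for the smooth parameters).** *Suppose that $\varepsilon=o(\delta)$, $n\varepsilon^Q/\log n\to\infty$, and $E_{\rm d}=o(\varepsilon)$. Suppose also that*
$$
\{a:\kappa\in\operatorname{spec}L_a\}\ \text{ has measure zero for every }\kappa>0. \tag{3.11}
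$$
*Then every continuous $g:\mathcal D\to\mathbb R$ with $\mathbb E[g\mid a]=0$ satisfies*
$$
\max_{0\le\ell\le n-1}|\langle\psi_\ell,g\rangle_n|\to0 .
$$

*Proof.* Divide $\mathcal D$ into congruent boxes with sides $o(\varepsilon^2)$ in $a$, sides $o(\varepsilon)$ in $b$, and volume much larger than $\log n/n$. Split each box into sets $U_i$ of equal volume, one for each sample in it. Regard sample vectors as functions that are constant on the $U_i$. By Lemma 3.1(b), the function $\rho_n$ equal to $1/(n\operatorname{vol}U_i)$ on $U_i$ converges uniformly to $\rho$.

Put $z_\varepsilon=(\varepsilon^2h,\varepsilon w)$. For $\mu\in U_i$ and $\mu+z_\varepsilon\in U_j$, define
$$
W_n(\mu,z):=A_{ij}\,\rho_n(\mu)\rho_n(\mu+z_\varepsilon),\qquad D_nf(\mu,z):=\frac{f_j-f_i}{\varepsilon}.
$$
Set both to zero when $\mu+z_\varepsilon\notin\mathcal D$. By (3.4), $W_n\le Ce^{-c|z|}$, and $W_n$ is eventually bounded below by a positive constant on each compact subset of $\operatorname{int}\mathcal D\times\mathbb R^p$. Pairs with $\omega_{ij}=O(\varepsilon)$ are edges, so (3.6) gives $W_n\to W$ almost everywhere.

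Take any sequence $\psi^n$ of normalized eigenvectors, with eigenvalues $1-\varepsilon^2\kappa_n$. It is bounded in $L^2(\mathcal D)$. Along a subsequence, $\psi^n\rightharpoonup\psi$ and $\kappa_n\to\kappa\in[0,\infty]$. Then $\langle\psi^n,g\rangle_n\to\int\psi g\rho$, so it suffices to show that $\psi$ is independent of $b$.

For every sample vector $f^n$, the eigenvalue equation reads
$$
\frac12\iint W_n\,D_n\psi^n\,D_nf^n\,dz\,d\mu=\kappa_n\iint W_n\,\psi^n(\mu)f^n(\mu)\,dz\,d\mu. \tag{3.12}
$$
Taking $f^n=\psi^n$ gives $\iint W_n(D_n\psi^n)^2\le C\kappa_n$. Now let $f^n$ be the samples of $f\in C^1(\mathcal D)$. Dominated convergence gives
$$
W_n^{1/2}D_nf^n\to W^{1/2}\,w\cdot\nabla_bf\quad\text{in }L^2(\mathcal D\times\mathbb R^p),
$$
and the integral on the right of (3.12) tends to $\int\psi f\varpi$. If $\kappa=\infty$, divide (3.12) by $\kappa_n$ and use the Cauchy–Schwarz inequality. This gives $\psi=0$.

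Let $\kappa<\infty$. Then $D_n\psi^n$ is locally bounded in $L^2$. Moving the difference quotient onto a test function shows that it converges in distributions to $w\cdot\nabla_b\psi$. The global energy bound now gives $\nabla_b\psi\in L^2(\mathcal D)$ and
$$
W_n^{1/2}D_n\psi^n\rightharpoonup W^{1/2}\,w\cdot\nabla_b\psi .
$$
Pass to the limit in (3.12). The Gaussian factor in $w$ has covariance $\frac12G_\mu^{-1}$, so
$$
\frac14\int\nabla_b\psi^\top G_\mu^{-1}\nabla_bf\;\varpi\,d\mu=\kappa\int\psi f\varpi\,d\mu .
$$
Take $f=f_1(a)f_2(b)$, with $f_2$ in a countable dense subset of $C^1(\mathcal B)$. It follows that $L_a\psi(a,\cdot)=\kappa\psi(a,\cdot)$ for almost every $a$. If $\kappa=0$, then $\psi$ is independent of $b$. If $\kappa>0$, then (3.11) forces $\psi=0$. ∎

Condition (3.11) fails for an exact product, in which $L_a$ does not depend on $a$. That is the situation of the long rectangle commonly used to motivate eigenvector selection.

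### 3.5. Residual lifting error

**Theorem 3.8 (Lower bound for every lifting).** *Every Lipschitz map $\mathcal K:\mathbb R^q\to\mathcal X$ satisfies*
$$
\|\mathbf r-\mathcal K(\phi)\|_n\ge\sigma-C\operatorname{Lip}(\mathcal K)\,q^{1/2+1/m}\zeta^\gamma-o(1),
$$
*where $o(1)$ is uniform in $\mathcal K$, $k$, $\varepsilon$, $q$, and $t_{\rm res}$.*

*Proof.* Applying $\mathcal K$ to a vector that is constant on slabs gives another such vector. Proposition 3.6 with $x\in[\zeta,2\zeta)$ therefore gives
$$
\operatorname{dist}_n(\mathcal K(\phi),\mathcal V_{\rm f})\le C\operatorname{Lip}(\mathcal K)\,q^{1/2+1/m}\zeta^\gamma. \tag{3.13}
$$
By Lemma 3.1(a), $\mathbf r_i=\xi(\mu_i)+\bar R(a_i)+o(1)$ uniformly in $i$. Continuity gives $\operatorname{dist}_n(\bar R,\mathcal V_{\rm f})\to0$. Parts (c) and (d) of the same lemma give $\operatorname{dist}_n(\xi,\mathcal V_{\rm f})\to\sigma$. Hence $\operatorname{dist}_n(\mathbf r,\mathcal V_{\rm f})\to\sigma$, and the triangle inequality concludes. ∎

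Let $m<p$. To fit even the training residuals with error $\sigma/2$, a lifting must satisfy
$$
\operatorname{Lip}(\mathcal K)\,q^{1/2+1/m}\ge c\,(n/k)^{\gamma/Q}.
$$
The hypotheses of the consistency theorem in [1] provide uniformly Lipschitz liftings whose training error tends to zero. In the present setting they cannot hold with bounded $q$ and $k=o(n)$.

### 3.6. The limit of the reduced model

**Theorem 3.9 (Limit of PPMD).** *Fix $q$ and $t_{\rm res}$, and suppose that*
$$
\lambda_{\mathcal K}\to0,\qquad \zeta+\lambda_\mu^{1/(2s+2)}=o(\lambda_{\mathcal K}^{m+1}),\qquad n^{2/(p+5)}\lambda_{\mathcal K}\lambda_\mu\to\infty. \tag{3.14}
$$
*Then*
$$
\|\widehat{\mathcal S}-\mathcal S\|_{L^2_\rho}^2=\sigma^2+\|\widehat{\mathcal S}-\mathcal S_\infty\|_{L^2_\rho}^2+o(1). \tag{3.15}
$$
*If also $\eta\to0$, then, with $C$ independent of $q$,*
$$
\|\widehat{\mathcal S}-\mathcal S_\infty\|_{L^2_\rho}\le Cq^{-1/(2m)}+o(1). \tag{3.16}
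$$
*In that case PPMD converges in probability to $\mathcal S_\infty$ as $n\to\infty$ and then $q\to\infty$. The limit equals $\mathcal S$ if and only if $m=p$.*

Whenever $\zeta\to0$, condition (3.14) is met by $\lambda_{\mathcal K}=\zeta^\alpha$ and $\lambda_\mu=\lambda_{\mathcal K}^{(2s+2)(m+2)}$ for small $\alpha>0$. For $k=o(n)$, the condition $\eta\to0$ says that $\varepsilon$ is small compared with the graph diameter, which is of order $1/\delta$.

*Proof.* Constants may depend on $q$ and $s$ in Steps 1 and 2.

*Step 1: the parameter maps.* Compare each estimator with the zero map in (2.1). Both kernel spaces embed in the Lipschitz maps, so
$$
\operatorname{Lip}(\widehat z)+\operatorname{Lip}(\widehat\phi)\le C\lambda_\mu^{-1/2},\qquad \operatorname{Lip}(\widehat{\mathcal K})\le C\lambda_{\mathcal K}^{-1/2},\qquad \|\widehat{\mathcal K}(\phi)\|_n\le C. \tag{3.17}
$$
The labels of $\widehat z$ equal $\Pi\mathcal S(\mu_i)+o(1)$. Comparison with smooth uniform approximations of $\Pi\mathcal S$ gives $\|\widehat z-\Pi\mathcal S\|_n\to0$.

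Let $x$ be the least dyadic number not below $\zeta+\lambda_\mu^{1/(2s+2)}$. Take a smooth nonnegative partition of unity $\chi_I$ on $\mathcal A$, subordinate to the sets $I^*$ at scale $x$, with derivatives of order $j\le s$ bounded by $Cx^{-j}$. Put $f=\sum_I\chi_I\,\phi_{I^*\times\mathcal B}$. Convexity and Proposition 3.6 give
$$
\|\phi-f\|_n\le\operatorname{osc}_x(\phi)\le Cx^\gamma .
$$
Each $I^*\times\mathcal B$ contains at least $cnx^m$ samples, so
$$
\|f\|_{H^s}^2\le Cx^{-2s}\sum_Ix^m\|\phi_{I^*\times\mathcal B}\|_2^2\le Cx^{-2s}\|\phi\|_n^2\le Cx^{-2s}.
$$
Since $\lambda_\mu x^{-2s}\le x^2$, comparison with $f$ gives $\|\phi-\widehat\phi\|_n\le Cx^\gamma=o(\lambda_{\mathcal K}^{1/2})$. By (3.17),
$$
\|\widehat{\mathcal S}-\Pi\mathcal S-\widehat{\mathcal K}(\phi)\|_n\to0. \tag{3.18}
$$

*Step 2: orthogonality.* Let $\mathcal K_n$ be any maps with $\operatorname{Lip}(\mathcal K_n)\zeta^\gamma\to0$ and $\|\mathcal K_n(\phi)\|_n\le C$. By (3.13), the bounded vectors $y=\bar R-\mathcal K_n(\phi)$ satisfy $\operatorname{dist}_n(y,\mathcal V_{\rm f})\to0$. Lemma 3.1(d) then gives $\langle\xi,y\rangle_n\to0$. Thus
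$$
\|\mathbf r-\mathcal K_n(\phi)\|_n^2=\sigma^2+\|\bar R-\mathcal K_n(\phi)\|_n^2+o(1). \tag{3.19}
$$
By (3.14) and (3.17), this applies to $\widehat{\mathcal K}$. Together with (3.18), it proves (3.15) with $\|\cdot\|_n$ in place of the $L^2_\rho$ norm.

The maps $\mathcal S$ and $\mathcal S_\infty$ are $\frac12$-Hölder, and $\operatorname{Lip}(\widehat{\mathcal S})\,n^{-1/(p+5)}\to0$. The coupling of Lemma 3.1(c) shows that the empirical and population norms of $\widehat{\mathcal S}-\mathcal S$ differ by $o(1)$, and likewise for $\widehat{\mathcal S}-\mathcal S_\infty$. This proves (3.15).

*Step 3: a comparison lifting.* Let $\eta\to0$. Mollifying $\bar R$ at scale $q^{-1/m}$ gives a map within $Cq^{-1/(2m)}$ of it, with Lipschitz constant at most $Cq^{1/(2m)}$. By Theorem 3.5(ii) and $\pi_i\asymp1/n$,
$$
\Big\|\bar R-\sum_{\ell=0}^qc_\ell\psi_\ell\Big\|_n\le Cq^{-1/(2m)}+o(1),\qquad c_\ell:=\langle\bar R,\psi_\ell\rangle_\pi .
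$$
The $c_\ell$ lie in the closed convex hull $\mathcal C$ of $\pm\bar R(\mathcal A)$, which is compact. By (3.9), $\vartheta_\ell\to1$ for $\ell\le q$. The sum is therefore an affine function of $\phi_i$ whose coefficients stay in a fixed compact set.

Compose this affine function with the nearest-point projection onto $\mathcal C$, which does not increase the error. Then multiply it by a continuous compactly supported cutoff with values in $[0,1]$. Since $\|\phi\|_n^2\le Cq$, the cutoff can be fixed independently of $n$ so that it adds at most $q^{-1/(2m)}$ to the error.

The resulting maps form a relatively compact subset of $C_0(\mathbb R^q;\mathcal X)$. The Gaussian kernel space is dense in this space, because translates of a Gaussian span a dense subspace of $C_0(\mathbb R^q)$. Hence there are maps $\mathcal K_n$, with kernel norms bounded in $n$, such that
$$
\|\bar R-\mathcal K_n(\phi)\|_n\le Cq^{-1/(2m)}+o(1).
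$$
Minimality and $\lambda_{\mathcal K}\to0$ give
$$
\|\mathbf r-\widehat{\mathcal K}(\phi)\|_n^2\le\|\mathbf r-\mathcal K_n(\phi)\|_n^2+o(1).
$$
Apply (3.19) to both sides and cancel $\sigma^2$. Then (3.18) and the norm comparison of Step 2 give (3.16). ∎

## 4. Transport and reaction in an incompressible flow

Let $\boldsymbol v$ be a bounded Lipschitz divergence-free field on $[0,T]\times\mathbb R^d$, such as a regular Navier–Stokes flow. Consider
$$
\partial_tu+\boldsymbol v\cdot\nabla u=f(u;b),\qquad u(0,\cdot)=\theta_b(0)\,\chi_a,\qquad f(0;b)=0,
$$
in $\mathcal X=L^2((0,T)\times\mathbb R^d)$, with $f$ locally Lipschitz in $u$. Here $\chi_a$ is the indicator function of a ball $\Omega_a$. The parameter $a$ is its center, its radius minus one, or both.

Let $\theta_b$ solve $\theta'=f(\theta;b)$. We assume that $\theta_b>0$ and that $b\mapsto\theta_b\in C[0,T]$ is an injective $C^1$ immersion of $\mathcal B$, with $m<p$. Examples are an amplitude, $\theta_b=1+b$, and a decay rate, $\theta_b=e^{-bt}$. The flow of $\boldsymbol v$ preserves volume, so passing to Lagrangian coordinates is an isometry of $\mathcal X$. In those coordinates,
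$$
\mathcal S(a,b)(t,x)=\theta_b(t)\chi_a(x).
$$

**Proposition 4.1 (Verification of the hypotheses).**

*(i) Assumptions 1 and 3 hold for every $\rho$ and $r$ allowed in Section 2.1, with*
$$
F_\mu(h)=\|\theta_b\|_{L^2}^2\int_{\partial\Omega_a}|V_h|\,dS,\qquad G_\mu(w)=\|(I-\Pi)(\partial_w\theta_b\,\chi_a)\|^2 .
$$
*Here $V_h$ is the normal velocity of $\partial\Omega_a$ when $a$ moves in the direction $h$.*

*(ii) If $\rho$ is uniform, then $\sigma\ge c\,(r+1)^{-1/2}$, with $c>0$ independent of $r$.*

*(iii) If $\rho$ is uniform, $r=0$, and the radius is a parameter, then (3.11) holds.*

*Proof.* (i) Every POD mode has the form $\int g(\mu)\theta_b(t)\chi_a(x)\,d\mu$ with $g$ bounded. For each $x$, the set $\{a:x\in\partial\Omega_a\}$ is null. The modes are therefore bounded and continuous.

Write $\mathcal S(\mu')-\mathcal S(\mu)=X+Y$, with $X=\theta_{b'}(\chi_{a'}-\chi_a)$ and $Y=(\theta_{b'}-\theta_b)\chi_a$. The volume of the symmetric difference of the two balls gives
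$$
\|X\|^2=F_\mu(a'-a)+o(\omega^2),\qquad \|X\|_{L^1}=O(\omega^2).
$$
Since $\|Y\|_{L^\infty}=O(\omega)$, we have $\|\Pi X\|=O(\omega^2)$ and $\langle X,Y\rangle=O(\omega^3)$. Hence
$$
\|(I-\Pi)(X+Y)\|^2=\|X\|^2+\|(I-\Pi)Y\|^2+O(\omega^3),
$$
which is the required expansion. The velocity $V_h$ vanishes identically only for $h=0$, so $F_\mu$ is a norm.

Consider the nonzero functions $\partial_w\theta_b\,\chi_a$ for $w\ne0$ and $\mathcal S(\mu')-\mathcal S(\mu)$ for $\mu'\ne\mu$. At each time they have compact support and take finitely many values. They have no continuous representatives, so they lie outside the range of $\Pi$. Thus $G_\mu$ is positive definite and $R$ is injective. The expansion gives Assumption 1 for small $\omega$, and compactness gives it for the other pairs.

(ii) Let $\bar\theta$ be the mean of $\theta_b$, so that $\xi=(I-\Pi)[(\theta_b-\bar\theta)\chi_a]$. Fix $b$. Take $a^0$ with first coordinate in $[0,1/N)$, and obtain $a^1,\dots,a^{N-1}$ by increasing that coordinate in steps of $1/N$. The functions
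$$
y_j=(\theta_b-\bar\theta)(\chi_{a^j}-\chi_{a^{j-1}})
$$
satisfy $\|y_j\|^2\asymp\|\theta_b-\bar\theta\|^2/N$, with constants independent of $r$. Each point lies in at most two of the sets $\{y_j\ne0\}$, because $\{a:x\in\Omega_a\}$ is convex. The Cauchy–Schwarz inequality, applied to each POD mode, gives $\sum_j\|\Pi y_j\|^2\le2r\max_j\|y_j\|^2$. If $N$ is a sufficiently large multiple of $r+1$, then
$$
c\,\|\theta_b-\bar\theta\|^2\le\sum_{j=1}^{N-1}\|(I-\Pi)y_j\|^2\le4\sum_{j=0}^{N-1}\|\xi(a^j,b)\|^2 .
$$
Averaging over $a^0$ and $b$ gives $4N\sigma^2\ge c$.

(iii) Here $G_{a,b}$ is $\operatorname{vol}(\Omega_a)$ times a form depending only on $b$. Also, $\varpi$ is a function of $a$ times a function of $b$. Thus $L_a=L/\operatorname{vol}(\Omega_a)$ for a fixed operator $L$ with discrete spectrum. A given $\kappa>0$ is an eigenvalue for only countably many radii. ∎

Theorem 3.9 and Proposition 4.1(ii) give the following bound.

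**Corollary 4.2 (Persistence of the Kolmogorov barrier).** *For this problem, with uniform sampling and under Assumption 2 and (3.14),*
$$
\|\widehat{\mathcal S}-\mathcal S\|_{L^2_\rho}\ge c\,(r+1)^{-1/2}-o(1)
$$
*with probability tending to one. The constant $c$ is independent of $r$, $q$, $k$, and $\varepsilon$.*

**Remark 4.3 (A consistent modification).** In this example $\|\mathcal S(\mu)-\mathcal S(\mu')\|_{L^1}\asymp|\mu-\mu'|$, as one sees by integrating separately over the intersection and the symmetric difference of the balls. Replace the edge lengths by $e_{ij}=\|u_i-u_j\|_{L^1}^{1/2}$, and let $E_{\rm d}$ also bound the square root of the $L^1$ solver error. Then (3.2) holds with $m$ replaced by $p$. The proof of Theorem 3.9 uses the edge lengths only through (3.2) and the triangle inequality. It therefore applies with $m=p$ and $\mathcal S_\infty=\mathcal S$, so the modified model is consistent.

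## 5. Conclusions

On a solution set with sharp fronts, the local spectral methods considered here recover the geometry of the front positions and lose the parameters that act smoothly. Additional snapshots strengthen this effect. For regularized PPMD the limiting squared error is the mean conditional variance of the POD residual given the front. In the transport problems of Section 4, this keeps the error above a multiple of $(r+1)^{-1/2}$. A change of edge length restores consistency there.

The analysis assumes a global splitting of the parameters, at least a multiple of $\log n$ neighbors, and a solver error below the local scale $\zeta$. The lower bounds concern liftings with controlled Lipschitz constants. Some such restriction is necessary, since an unstable lifting can store the snapshots in any coordinates that distinguish them. Theorem 3.7 concerns individual eigenvectors and does not exclude nonlinear combinations of highly oscillatory ones. Fronts that appear or disappear within the parameter domain are not covered.

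## References

[1] J. Guo and D. Xiao, *Convergence analysis of parametric probabilistic manifold decomposition*, arXiv:2608.29105, 2026.

[2] J. Guo and D. Xiao, *Parametric probabilistic manifold decomposition for nonlinear model reduction*, arXiv:2601.07278, 2026.

[3] M. Ohlberger and S. Rave, *Reduced basis methods: success, limitations and future challenges*, Proceedings of ALGORITMY, 2016.

[4] J. S. Hesthaven, B. Peherstorfer, and B. Unger, *Nonlinear model reduction for transport-dominated problems*, arXiv:2602.01397, 2026.

[5] J. B. Tenenbaum, V. de Silva, and J. C. Langford, *A global geometric framework for nonlinear dimensionality reduction*, Science, 290 (2000).

[6] R. R. Coifman and S. Lafon, *Diffusion maps*, Appl. Comput. Harmon. Anal., 21 (2006).

[7] D. Burago, S. Ivanov, and Y. Kurylev, *A graph discretization of the Laplace–Beltrami operator*, J. Spectr. Theory, 4 (2014).

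[8] N. García Trillos, M. Gerlach, M. Hein, and D. Slepčev, *Error estimates for spectral convergence of the graph Laplacian on random geometric graphs toward the Laplace–Beltrami operator*, Found. Comput. Math., 20 (2020).

[9] D. L. Donoho and C. Grimes, *Image manifolds which are isometric to Euclidean space*, J. Math. Imaging Vision, 23 (2005).

[10] M. B. Wakin, D. L. Donoho, H. Choi, and R. G. Baraniuk, *The multiscale structure of non-differentiable image manifolds*, Proc. SPIE Wavelets XI, 2005.

[11] J. Kileel, A. Moscovich, N. Zelesko, and A. Singer, *Manifold learning with arbitrary norms*, arXiv:2012.14172, 2020.

[12] L. Xu and A. Singer, *Manifold learning in metric spaces*, arXiv:2503.16187, 2025.

[13] G. Debaussart-Joniec, T. Blanchard, and A. Kalogeratos, *A Finslerian approach for embedding directed data*, arXiv:2609.37649, 2026.

[14] Y. Goldberg, A. Zakai, D. Kushnir, and Y. Ritov, *Manifold learning: the price of normalization*, J. Mach. Learn. Res., 9 (2008).

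[15] J. Bates, *The embedding dimension of Laplacian eigenfunction maps*, Appl. Comput. Harmon. Anal., 37 (2014).

[16] C. J. Dsilva, R. Talmon, R. R. Coifman, and I. G. Kevrekidis, *Parsimonious representation of nonlinear dynamical systems through manifold learning: a chemotaxis case study*, Appl. Comput. Harmon. Anal., 44 (2018).

[17] Y.-C. Chen and M. Meilă, *Selecting the independent coordinates of manifolds with large aspect ratios*, Advances in Neural Information Processing Systems, 2019.

[18] A. Della Pia, L. Russo, I. Kevrekidis, and C. Siettos, *Autoencoders vs. numerical analysis–informed manifold learning for Navier–Stokes flows*, arXiv:2609.24332, 2026.

[19] M. Alamgir and U. von Luxburg, *Shortest path distance in random k-nearest neighbor graphs*, Proceedings of ICML, 2012.

[20] J. Bourgain, H. Brezis, and P. Mironescu, *Another look at Sobolev spaces*, in Optimal Control and Partial Differential Equations, IOS Press, 2001.

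[21] Y. A. Kordyukov, *Adiabatic limits and spectral geometry of foliations*, Math. Ann., 313 (1999).
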